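# Limits of Sampling Strategies for Inferring the Shortage of Passivity from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortage of passivity of an unknown system can be approached by iterative experiments. We study how many experiments this takes in the worst case for discrete time single input single output linear time-invariant systems on a horizon of $n$ samples. Inputs have at most unit energy, and outputs carry white Gaussian noise of variance $\sigma^2$. Suppose first that the gain is at most one and the feedthrough has modulus at least $e^{-a}$, with $a>0$ fixed and $n\to\infty$. Finding an input that nearly attains the shortage then takes $\sigma^2e^{(2+o(1))an}$ experiments under the best update rule. For the value alone, to a fixed relative accuracy (absolute near zero), $\sigma^2e^{\Theta(\sqrt n)}$ experiments are necessary and sufficient. If instead the shortage and the reciprocal feedthrough are bounded a priori, the optimal error after $N\ge2$ experiments is of order $\min\{1,\sigma n^2/\sqrt N\}$ for large $n$, and two distinct inputs attain it. Inputs fixed in advance need $n$ times as many experiments, up to a constant factor.

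## I. Introduction

A feedback loop can be certified without a model of the plant if suitable input-output properties are known. The shortage of passivity is one of them: it tells how much excess of passivity the controller has to provide [2]. Since experiments are costly and measurements are noisy, one would like to know how much data this single number requires.

Iterative experiments for the $\mathcal L^2$-gain were proposed in [3] and analyzed under noise in [4]. Koch, Montenbruck and Allgöwer [1] develop a common framework for the gain, the shortage of passivity and conic relations. Each property is the extremal value of a quotient, and measured gradients steer the input towards an extremal one. For the shortage of passivity, they prove almost global convergence of the noise-free gradient flow when the feedthrough is nonzero and the extremal eigenvalue is simple. Their noise analysis is carried out for the gain. Related work reduces the number of experiments per iteration [5] or computes bounds from stored trajectories [6].

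The closest lower bounds known to us are due to Tu, Boczar and Recht [7]. For the $\mathcal H_\infty$-norm of a filter of length $n$, they show that accuracy $\varepsilon$ needs order $\sigma^2n/\varepsilon^2$ experiments, and they deduce bounds for testing sector conditions. Repeated impulse experiments identify the whole filter at an extra factor of $\log n$. The same budget therefore suffices for the gain, the input-feedforward passivity index and the radius of the minimal cone, which are all 1-Lipschitz in the operator norm.

We show that the shortage of passivity behaves differently. The table lists the value of $N/\sigma^2$ needed for a fixed small error as $n\to\infty$, with $N\ge 2$ experiments. Here $\gamma$ is the gain, $g_0$ the feedthrough and $s$ the shortage on the horizon $n$, and $a>0$ is fixed.

| Prior knowledge | Task | Required $N/\sigma^2$ |
|---|---|---|
| $\gamma\le1,\ \lvert g_0\rvert\ge e^{-a}$ | nearly extremal input | $e^{(2+o(1))an}$ |
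| $\gamma\le1,\ \lvert g_0\rvert\ge e^{-a}$ | value of $s$ | between $e^{(\sqrt2-o(1))\sqrt{an}}$ and $e^{(8+o(1))\sqrt{an}}$ |
| $s\le1,\ \lvert g_0\rvert\ge1$ | value or input, iterative experiments | $\Theta(n^4)$ |
| $s\le1,\ \lvert g_0\rvert\ge1$ | value, inputs fixed in advance | $\Theta(n^5)$ |

The first row limits every refinement of the iteration in [1]. The second shows how much is gained by giving up the extremal input. The last two show that choosing inputs iteratively saves a factor of $n$, whereas it saves at most $\log n$ in the setting of [7].

Several of our tools have a history. Comparing two nearly indistinguishable systems is standard in statistics [8], [9]. The worst-case norm of the inverse of a triangular Toeplitz contraction is studied in [10]. The scale $e^{\sqrt n}$ occurs in extremal problems for polynomials with bounded coefficients [11], and related complex analysis yields sample complexity bounds in [12]. Inputs whose poles are determined by the zeros of the plant appear in experiment design [13].

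### A. Outline

Sec. II introduces the setting and treats systems with bounded gain, first for extremal inputs and then for the value. Sec. III turns to systems with bounded shortage and presents a two-step sampling strategy with matching lower bounds. Sec. IV gives two low-order examples, and Sec. V concludes.

## II. Shortage of Passivity for Systems with Bounded Gain

Let $S$ be the $n\times n$ lower shift matrix, and write $T(x)=\sum_{t=0}^{n-1}x_tS^t$ for $x\in\mathbb R^n$. As in [1], a system started at rest acts by $y=Gu$, where $G=T(g)$ and $g_0\ne0$. Every such matrix is realized by a stable finite impulse response filter. These matrices commute, and $F=G^{-1}=T(f)$ has the same form. We write $\|\cdot\|$ for the Euclidean and the spectral norm. The gain is $\|G\|$, and the shortage of passivity is

$$s(G)=-\min_{u\ne0}\rho_G(u),\qquad \rho_G(u)=\frac{u^\top Gu}{\|Gu\|^2}.$$

A *sampling strategy* performs $N$ experiments

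$$y_k=Gu_k+e_k,\qquad \|u_k\|\le1,\qquad e_k\sim\mathcal N(0,\sigma^2I),$$

with independent noise. Each input may depend on all earlier data and on internal randomness. The strategy knows $n$, $N$, $\sigma$ and a class $\mathcal G$ containing $G$. We abbreviate

$$\eta=\sigma/\sqrt N,\qquad L=\log(N/\sigma^2),$$

with natural logarithms, so that $\eta=e^{-L/2}$. Averaging $N$ impulse responses gives the model

$$\hat G=G+T(\delta),\qquad\delta\sim\mathcal N(0,\eta^2I).\tag{1}$$

Since $s$ may be zero or very large, we measure errors by

$$d(x,x')=|\operatorname{arsinh}x-\operatorname{arsinh}x'|.$$

This is an absolute error near zero and a relative error for large values. The derivative of arsinh gives $d(x,x')\le|x-x'|$ and

$$|x'-x|\le\tau(1+|x|),\quad\tau\le\tfrac12\quad\Longrightarrow\quad d(x,x')\le3\tau.\tag{2}$$

Let $R(\mathcal G)$ be the infimum of all $\varepsilon$ for which some strategy returns $\hat s$ with $d(\hat s,s(G))\le\varepsilon$ with probability at least $3/4$, for every $G\in\mathcal G$. We also consider two variants:

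- For $R_{\rm fix}(\mathcal G)$, all inputs are chosen before any output is seen.
- For $R_{\rm in}(\mathcal G)$, the strategy returns an input $\hat u\ne0$ and is credited with the exact value $\hat s=-\rho_G(\hat u)$.

The second variant measures the quality of the iterates of schemes such as [1], with probing signals scaled to the energy bound. None of these errors increases when $\sigma$ decreases, since a strategy can add noise itself.

In this section the class is

$$\mathcal G_a=\{G:\ \|G\|\le1,\ |g_0|\ge e^{-a}\},$$

a quantitative form of the assumption $g_0\neq0$ in [1]. Constants in asymptotic notation may depend on $a$.

### A. Preliminaries

We first relate the shortage to the inverse system.

**Lemma 1.** *The shortage $s=s(G)$ satisfies*

$$s=-\lambda_{\min}\big(\tfrac12(F+F^\top)\big),\qquad s+f_0\ge0,\qquad |f_t|\le2(s+f_0)\quad(t\ge1).$$

*In particular, $|s|\le\|F\|$ and $|s(G)-s(G')|\le\|F-F'\|$. If $G\in\mathcal G_a$, then $1\le\|F\|\le e^{an}$ and*

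$$\|F\|\le2ne^a(1+\max\{s,0\}),\qquad\big|\operatorname{arsinh}s-\log\|F\|\big|\le2a+\log(6n).\tag{3}$$

*Proof.* The substitution $y=Gu$, also used in [1], gives $\rho_G(u)=y^\top Fy/\|y\|^2$ and hence the formula for $s$. The matrix $\frac12(F+F^\top)+sI$ is positive semidefinite, with diagonal entries $s+f_0$ and off-diagonal entries $f_t/2$. Its principal minors of order one and two give the next two claims.

For $G\in\mathcal G_a$, all singular values are at most one and their product is $|g_0|^n$. Hence $1\le\|F\|\le e^{an}$. The first bound in (3) follows from $\|F\|\le\sum_t|f_t|$. For the second, we have $\operatorname{arsinh}s\le\log(3\|F\|)$, while $s\ge-e^a$ gives

$$\operatorname{arsinh}s\ge\log(1+\max\{s,0\})-\log(3e^a).$$

Combining this with the first bound completes the proof. ∎

All lower bounds rest on the following standard comparison.

**Lemma 2.** *Suppose that a strategy, run on $G$, satisfies $\sum_k\mathbb E\|(G-G')u_k\|^2\le\sigma^2/4$. This always holds if $\|G-G'\|\le\eta/2$. If no answer is acceptable for both $G$ and $G'$, then the strategy cannot succeed with probability at least $3/4$ on both.*

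*Proof.* By the chain rule, the Kullback–Leibler divergence between the two laws of the data and the answer is $\frac1{2\sigma^2}\sum_k\mathbb E\|(G-G')u_k\|^2\le\frac18$. Pinsker's inequality [9] bounds their total variation distance by $1/4$. Success on both systems would require a distance of at least $1/2$. ∎

The next lemma transfers an extremal input from a model to the plant.

**Lemma 3.** *Let $\hat G$ be a model with inverse $\hat F$ and shortage $\hat s$, and let $\hat u$ minimize $\rho_{\hat G}$. If $W=G\hat F-I$ satisfies $\|W\|\le1/4$, then*

$$|\rho_G(\hat u)+\hat s|\le2\|\hat F^\top W\|+4|\hat s|\,\|W\|.$$

*Proof.* Scale $\hat u$ so that $\hat y=\hat G\hat u$ is a unit vector. Then $G\hat u=\hat y+W\hat y$, and $\nu=\|G\hat u\|^2$ satisfies $\nu\ge\frac9{16}$ and $|\nu-1|\le\frac94\|W\|$. The claim follows from

$$\rho_G(\hat u)+\hat s=\frac{\hat y^\top\hat F^\top W\hat y+\hat s(\nu-1)}{\nu}.\qquad∎$$

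For a function $\psi$ analytic near zero, $\psi(S)$ is the lower triangular Toeplitz matrix of its first $n$ Taylor coefficients. We use the Carathéodory–Schur theorem (see [14]): *a lower triangular Toeplitz matrix has norm at most one if and only if it equals $\psi(S)$ for some $\psi$ that is analytic with $|\psi|\le1$ on the open unit disk.* Conjugation by $\operatorname{diag}(1,r,\dots,r^{n-1})$ maps $S$ to $rS$. Hence, for $\psi$ analytic on $|z|<r\le1$,

$$\|\psi(S)\|\le r^{-n}\sup_{|z|<r}|\psi(z)|.\tag{4}$$

The variable $z$ stands for the delay, so zeros inside the disk are non-minimum phase zeros. Their effect on the inverse is classical (cf. [10]), and we need it in the following form.

**Lemma 4.** *Let $g$ be analytic with $|g|\le1$ on the unit disk and $g(0)\ne0$. If $g(\lambda)=0$ with $|\lambda|<1$, then $\|g(S)^{-1}\|\ge|\lambda|^{-n}$.*

*Proof.* Let $b(z)=(\lambda-z)/(1-\bar\lambda z)$. By the Schwarz lemma, $g=b\psi$ with $|\psi|\le1$. Hence $\|b(S)^{-1}\|=\|\psi(S)g(S)^{-1}\|\le\|g(S)^{-1}\|$. The matrix

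$$(I-\bar\lambda S)^*(I-\bar\lambda S)-(\lambda I-S)^*(\lambda I-S)=(1-|\lambda|^2)(I-S^\top S)$$

has rank one. Thus $n-1$ singular values of $b(S)$ equal one, and the remaining one is $|\det b(S)|=|\lambda|^n$. ∎

### B. Inference of an Extremal Input

An input that exhibits a large shortage must produce a very small output. Noise hides such inputs, and our first theorem quantifies this.

**Theorem 1.** *Fix $a>0$, and let $n\to\infty$ and $L\to\infty$. Then*

$$R_{\rm in}(\mathcal G_a)=\max\{an-L/2,\ 0\}+o(n).$$

*Moreover, $R_{\rm in}(\mathcal G_a)=O(1/n)$ if $L\ge2an+7\log n$.*

*Proof.* We start with the lower bound. Put $\lambda=e^{-a}$, $\epsilon=\eta/4$ and

$$g(z)=\frac{\lambda-z}{1-\lambda z},\qquad \tilde g(z)=\frac{g(z)+\epsilon}{1+\epsilon}.$$

Both $G=g(S)$ and $G'=\tilde g(S)$ lie in $\mathcal G_a$, and $\|G-G'\|\le\eta/2$. The two functions vanish at $\lambda$ and at $(\lambda+\epsilon)/(1+\lambda\epsilon)$, respectively. Since $\epsilon\to0$, Lemmas 1 and 4 give $\operatorname{arsinh}s\ge an-o(n)$ for both systems.

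For any unit vector $u$ we have $\epsilon u=(1+\epsilon)G'u-Gu$. One of the two outputs therefore has norm at least $\epsilon/3$, and for that system

$$|\rho(u)|\le3/\epsilon=12e^{L/2}.$$

Every input thus has error at least $an-L/2-o(n)$ on one of the two systems, and Lemma 2 applies.

For the upper bound we use the model (1). By Markov's inequality, $\|\hat G-G\|\le\|\delta\|_1\le4n\eta$ with probability at least $3/4$. We work on this event. Let $G_k$ and $\hat G_k$ be the leading $k\times k$ blocks, and note that $G_k$ belongs to $\mathcal G_a$ for the horizon $k$.

Choose the largest $k\le n$ for which the smallest singular value of $\hat G_k$ is at least $4n^3\eta$. Return a minimizer of $\rho_{\hat G_k}$, preceded by $n-k$ zeros. The quotient of this input under $G$ equals that of the minimizer under $G_k$. We have $\hat F_k=F_k(I+W)$ with $\|W\|\le n^{-2}$, so Lemmas 1 and 3 give

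$$|\rho_G(\hat u)+s(G_k)|\le9\|F_k\|/n^2.$$

By (2) and (3), $d(-\rho_G(\hat u),s(G_k))=O(1/n)$. If no $k$ qualifies, we set $k=1$ and return $(0,\dots,0,1)^\top$, for which this distance is zero.

If $k=n$, we are done. This case occurs for large $n$ whenever $L\ge2an+7\log n$, because the smallest singular value of $G$ is at least $e^{-an}$.

If $k<n$, then $\|F_{k+1}\|\ge1/(8n^3\eta)$. Block inversion gives

$$\|F_{k+1}\|\le\|F_k\|+e^a\|F_k\|+e^a\le3e^a\|F_k\|.$$

Hence $\operatorname{arsinh}s(G_k)\ge L/2-O(\log n)$ by (3). Since $-\rho_G(\hat u)\le s(G)\le e^{an}$, the error is at most $an-L/2+O(\log n)$. ∎

The lower bound uses only two stable first-order systems, and it holds even if both are disclosed to the strategy. No step size rule, line search or acceleration can circumvent it.

### C. Inference of the Value

The matrix $G$ can have condition number $e^{an}$. The error in (1), however, is itself causal and time-invariant. The inverse is much less sensitive to such errors.

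**Proposition 1.** *Let $G\in\mathcal G_a$, $\beta>a$ and $q=(\beta-a)/(\beta+a)$, and write $|x|_q=\sum_tq^t|x_t|$. If $|x|_q\le\frac12e^{-\beta}$, then $G+T(x)$ is invertible and*

$$\|(G+T(x))^{-1}-G^{-1}\|\le2e^{2\beta}q^{-n}\,|x|_q\,\|G^{-1}\|.$$

*Proof.* Write $G=g(S)$ with $|g|\le1$ on the unit disk. By Lemma 4, $g$ has no zero in the disk of radius $r=\|G^{-1}\|^{-1/n}\le1$. There, $-\log|g|$ is nonnegative and harmonic, with value at most $a$ at the origin. Harnack's inequality yields

$$-\log|g(z)|\le a\,\frac{1+q}{1-q}=\beta\qquad\text{for }|z|\le qr.$$

On this smaller disk, the polynomial $x(z)=\sum_tx_tz^t$ has modulus at most $|x|_q\le\frac12e^{-\beta}$. Hence $g+x$ has no zero there, and

$$\left|\frac1{g+x}-\frac1g\right|\le2e^{2\beta}|x|_q.$$

Now apply (4) with radius $qr$, and use $(qr)^{-n}=q^{-n}\|G^{-1}\|$. ∎

For $\beta=\sqrt{an}$ we have $e^{2\beta}q^{-n}=e^{4\sqrt{an}+o(1)}$. This leads to the main result of the section.

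**Theorem 2.** *Fix $a>0$ and let $n\to\infty$. The following statements hold for $R=R(\mathcal G_a)$ and for $R=R_{\rm fix}(\mathcal G_a)$.*

1. *If $L\to\infty$ and $L=o(\sqrt n)$, then $R=(2+o(1))\,an/L$.*
2. *If $L\le\kappa\sqrt{an}$ with fixed $0<\kappa<\sqrt2$, then $R\ge c\sqrt n$ for large $n$.*
3. *If $L\ge\kappa\sqrt{an}$ with fixed $\kappa>8$, then $R\le e^{-c\sqrt n}$ for large $n$.*

*Here $c>0$ depends only on $a$ and $\kappa$.*

*Proof.* We first prove the lower bounds for arbitrary strategies. In part 2 we may assume $L=\kappa\sqrt{an}$, so that $L\to\infty$ in both parts 1 and 2. Put $\epsilon=\eta/2$, and define $\alpha$ by $e^{-\alpha}=e^{-a}(1+\epsilon)+\epsilon$. Then $\alpha\to a$, and $0<\alpha<a$ for large $n$. Let

$$\chi(z)=\exp\Big(-\alpha\,\frac{1+z}{1-z}\Big),\qquad G=\frac{\chi(S)}{1+\epsilon},\qquad G'=\frac{\chi(S)-\epsilon I}{1+\epsilon}.$$

Since $|\chi|\le1$ on the unit disk, both systems lie in $\mathcal G_a$. They differ only in the feedthrough, by at most $\eta/2$.

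For $|z|<e^{-x}$ with $x>0$ we have $|1/\chi(z)|\le e^{a(1+2/x)}$. Applying (4) with $x=\sqrt{2a/n}$ gives

$$\log\|F\|\le\sqrt{8an}+O(1).$$

With $\ell=\log(1/\epsilon)=L/2+\log2$, the function $\chi-\epsilon$ vanishes at $(\ell-\alpha)/(\ell+\alpha)$. Lemma 4 gives

$$\log\|F'\|\ge n\log\frac{\ell+\alpha}{\ell-\alpha}\ge\frac{2\alpha n}{\ell}=(4-o(1))\frac{an}L.$$

By Lemma 2 and (3),

$$R\ge\tfrac12d(s(G),s(G'))\ge(2-o(1))\frac{an}{L}-\sqrt{2an}-O(\log n).$$

This proves part 2 and the lower bound in part 1.

For the upper bounds we use only the impulse model $\hat G=T(\hat g)$ from (1). Given $\beta>a$ and $q$ as in Proposition 1, we have $\mathbb E|\delta|_q\le\eta/(1-q)\le\eta\beta/a$. The set

$$\mathcal C=\{T(x)\in\mathcal G_a:\ |x-\hat g|_q\le4\eta\beta/a\}$$

thus contains $G$ with probability at least $3/4$. Choose $\hat s$ so that $\operatorname{arsinh}\hat s$ is the midpoint of the range of $\operatorname{arsinh}s$ over $\mathcal C$. If $G\in\mathcal C$, the error is at most half the length of this range. The impulse responses of any two members of $\mathcal C$ differ by at most $8\eta\beta/a$ in the norm $|\cdot|_q$.

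For part 1, take $\beta=L/2-\log(8L/a)$. For large $n$ we have $\beta>a$ and $8\eta\beta/a\le\frac12e^{-\beta}$. By Proposition 1, the norms of the inverses of two members of $\mathcal C$ differ by a factor of at most $2e^\beta q^{-n}$. By (3), the range has length at most

$$\beta+n\log\frac{\beta+a}{\beta-a}+O(\log n)=(4+o(1))\frac{an}L,$$

where we used $L=o(\sqrt n)$.

For part 3, take $\beta=\sqrt{an}$. Proposition 1 again applies for large $n$. Together with Lemma 1, it shows that the shortages $s,s'$ of two members of $\mathcal C$ satisfy

$$|s'-s|\le O(n^{3/2})\,e^{(4-\kappa/2)\sqrt{an}}\,(1+|s|).$$

The claim follows from (2). ∎

The shortage can thus be known to many digits long before any nearly extremal input can be found. With a polynomial budget $N/\sigma^2=n^p$, $p>0$, on the other hand, the best worst-case approximation factor is $\exp\big((2+o(1))an/(p\log n)\big)$.

## III. Extension to Systems with Bounded Shortage

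The hard systems of Sec. II have a very large shortage. For controller design, the more relevant case is a plant whose shortage is known to be moderate. We therefore consider

$$\mathcal P=\{G:\ |g_0|\ge1,\ s(G)\le1\},$$

without any bound on the gain. Prior bounds $|g_0|\ge1/B$ and $s\le B$ reduce to this class after multiplying all outputs by $B$. By Lemma 1, every $G\in\mathcal P$ satisfies

$$|s|\le1,\qquad\|f\|\le4\sqrt n,\qquad\|F\|\le\|F\|_{\rm F}\le4n,\tag{5}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. A Two-Step Sampling Strategy

The shortage is most sensitive at frequencies that the plant suppresses. The input that makes the output an impulse puts its energy at these frequencies. This suggests the following strategy.

1. Apply an impulse $\lfloor N/2\rfloor$ times and average the outputs to obtain a model $\tilde G$.
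2. Let $u$ be the normalized first column of $\tilde G^{-1}$. Apply $u$ another $\lfloor N/2\rfloor$ times, and let $y$ be the average output.
3. Form $\hat G=T(y)T(u)^{-1}$. Return $\hat s=s(\hat G)$ and a minimizer $\hat u$ of $\rho_{\hat G}$.

All inverses exist almost surely.

**Proposition 2.** *For $N\ge2$,*

$$R(\mathcal P),\ R_{\rm in}(\mathcal P)\le C\min\{1,n^2\eta\},\qquad R_{\rm fix}(\mathcal P)\le C\min\{1,n^{5/2}\eta\}.$$

*Proof.* The answers $\hat s=0$ and $\hat u=(0,\dots,0,1)^\top$ have error at most $2$. We may therefore assume that $n^2\eta$ is below a small absolute constant.

Let $\xi$ and $\zeta$ be the averaged noise vectors of steps 1 and 2. Their entries are independent with variance at most $4\eta^2$. For a fixed matrix $A$,

$$\mathbb E\|AT(\xi)\|_{\rm F}^2\le4\eta^2\sum_{t=0}^{n-1}\|AS^t\|_{\rm F}^2\le4n\eta^2\|A\|_{\rm F}^2,$$

and likewise for $\zeta$. By (5) and Markov's inequality, each of the four bounds

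$$\|FT(\xi)\|,\ \|FT(\zeta)\|,\ \|F^\top T(\zeta)\|\le32n^{3/2}\eta,\qquad\|T(\zeta)\|\le8n\eta$$

fails with probability at most $1/16$. Assume that all four hold.

With $X=FT(\xi)$ we have $\tilde G=G(I+X)$ and $\|X\|\le1/2$. Hence

$$\|\tilde G^{-1}-F\|\le2\|F\|\|X\|\le Cn^{5/2}\eta.$$

Returning $s(\tilde G)$ after step 1 proves the bound on $R_{\rm fix}$.

The first column of $\tilde G^{-1}$ is $(I+X)^{-1}f$. Its norm $\mu$ is at most $8\sqrt n$, and $T(u)^{-1}=\mu\tilde G$. Since $T(y)=GT(u)+T(\zeta)$, commutativity gives

$$\hat G=G(I+Y),\qquad Y=\mu\,T(\zeta)(I+X).$$

Here $\|Y\|\le Cn^{3/2}\eta\le1/5$, and both $\|FY\|$ and $\|F^\top Y\|$ are at most $Cn^2\eta$. The matrix $W=G\hat F-I=-Y(I+Y)^{-1}$ therefore satisfies

$$\|W\|\le\tfrac14,\qquad\|W\|,\ \|FW\|,\ \|F^\top W\|\le Cn^2\eta.$$

Since $\hat F-F=FW$, Lemma 1 gives $|\hat s-s|\le Cn^2\eta$, and in particular $|\hat s|\le2$. Since $\hat F^\top W=(I+W)^\top F^\top W$, Lemma 3 gives $|\rho_G(\hat u)+\hat s|\le Cn^2\eta$. ∎

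### B. Lower Bounds

To show that these rates cannot be improved, we perturb a passive notch filter in a band of width of order $1/n$ around its notch frequency.

**Lemma 5.** *Let $n\ge42$. There are a finite set $\Omega$ and output strictly passive systems $G_{\omega,h}\in\mathcal P$ with gain at most $8$, indexed by $\omega\in\Omega$ and $|h|\le1/8$, such that the following holds for $0\le h\le1/8$ and $u\ne0$.*

- *(a) $s(G_{\omega,0})=-\frac14$ and $s(G_{\omega,\pm h})\ge-\frac14+\frac h{28}$.*
- *(b) $\rho_{G_{\omega,h}}(u)+\rho_{G_{\omega,-h}}(u)\ge\frac12-64h^2$.*
- *(c) For $|h'|\le h$, the differences $\Delta_\omega=G_{\omega,h}-G_{\omega,h'}$ satisfy*

$$\|\Delta_\omega\|\le\frac{Ch}{n^2},\qquad\frac1{|\Omega|}\sum_{\omega\in\Omega}\|\Delta_\omega u\|^2\le\frac{Ch^2}{n^5}\|u\|^2.$$

*Proof.* Let $m=\lfloor n/7\rfloor$, and let $\Omega$ consist of the multiples of $2\pi/m$ in $[\pi/3,2\pi/3]$. Then $|\Omega|\ge m/12$. Fix a smooth function $\phi:\mathbb R\to[-1,1]$ that vanishes outside $(1,8)$, equals $1$ on $[2,4]$ and equals $-1$ on $[5,7]$. With $p_\omega(z)=(1-e^{i\omega}z)(1-e^{-i\omega}z)$, define

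$$f_\omega(z)=\frac12\sum_{t\ge0}\cos(\omega t)z^t=\frac{1-z\cos\omega}{2p_\omega(z)},\qquad w_\omega(z)=\frac1{7m}\sum_{t}\phi(t/m)\cos(\omega t)z^t.$$

Set $g_{\omega,h}=1/(f_\omega+hw_\omega)$ and $G_{\omega,h}=g_{\omega,h}(S)$.

On the unit disk, $\operatorname{Re}\frac1{1-z}\ge\frac12$ gives $\operatorname{Re}f_\omega\ge\frac14$. Also $|w_\omega|\le1$ and $|1-z\cos\omega|\ge\frac12$. Hence

$$|g_{\omega,h}|\le2/|f_\omega|\le8\min\{1,|p_\omega|\}.\tag{6}$$

The systems are thus rational and stable, with gain at most $8$ and feedthrough $2$. The symmetric part of $f_\omega(S)$ is $\frac14(I+K)$, where $K=(\cos\omega(t-t'))_{t,t'}$ is positive semidefinite of rank at most two. The matrix $D=w_\omega(S)$ has norm at most one. It follows that $s(G_{\omega,0})=-\frac14$ and $s(G_{\omega,h})\le-\frac18$.

For (a), let $v_j$ have entries $\cos(\omega t)$ for $jm\le t<(j+1)m$ and zero elsewhere. The sum of $e^{2i\omega t}$ over such a block vanishes, so

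$$\sum_t(v_j)_te^{i\omega t}=\|v_j\|^2=m/2,\qquad j=0,\dots,6.$$

Therefore $v_0-v_3$ and $v_0-v_6$ lie in the kernel of $K$ and have squared norm $m$. The factor $\phi((t-t')/m)$ is $0$ within a block, $1$ between blocks $3$ and $0$, and $-1$ between blocks $6$ and $0$. The quadratic form of $D$ thus equals $-\frac1{7m}(m/2)^2=-m/28$ on the first vector and $m/28$ on the second. Lemma 1 now gives (a).

For (b), let $y_\pm=G_{\omega,\pm h}u$ and $\bar y_\pm=y_\pm/\|y_\pm\|$. Then

$$\rho_{G_{\omega,\pm h}}(u)\ge\tfrac14\pm h\,\bar y_\pm^\top D\bar y_\pm.$$

From $y_+-y_-=-2hG_{\omega,h}Dy_-$ we obtain $\|\bar y_+-\bar y_-\|\le32h$. The two quadratic forms hence differ by at most $64h$, which proves (b).

For (c), define

$$\Psi(\theta)=\Big|(1-e^{i\theta})^2\,\frac1{7m}\sum_t\phi(t/m)e^{it\theta}\Big|=\Big|\sum_tc_te^{it\theta}\Big|.$$

The coefficients $c_t$ are second differences of $\phi(t/m)/(7m)$. They satisfy $|c_t|\le Cm^{-3}$ and vanish outside $0\le t<9m$. Hence $\Psi\le Cn^{-2}$, and the discrete Parseval identity gives

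$$\sum_{k=0}^{m-1}\Psi\Big(\theta+\frac{2\pi k}m\Big)^2=m\sum_{j=0}^{m-1}\Big|\sum_{t\equiv j\ (\mathrm{mod}\ m)}c_te^{it\theta}\Big|^2\le Cn^{-4}.$$

By (6), at $z=e^{i\theta}$,

$$|g_{\omega,h}-g_{\omega,h'}|\le128h\,|p_\omega^2w_\omega|\le256h\big(\Psi(\theta+\omega)+\Psi(\theta-\omega)\big).$$

For every $\theta$, this is at most $Chn^{-2}$, and the mean of its square over $\Omega$ is at most $Ch^2n^{-5}$. Truncating an output to $n$ samples does not increase its norm, so Parseval's identity proves (c). ∎

We can now state the optimal rates.

**Theorem 3.** *For all $n\ge42$, $N\ge2$ and $\sigma>0$, up to absolute constant factors,*

$$R(\mathcal P)\asymp R_{\rm in}(\mathcal P)\asymp\min\Big\{1,\frac{\sigma n^2}{\sqrt N}\Big\},\qquad R_{\rm fix}(\mathcal P)\asymp\min\Big\{1,\frac{\sigma n^{5/2}}{\sqrt N}\Big\}.$$

*The lower bounds remain valid if the system is known to be output strictly passive with gain at most $8$ and feedthrough $2$.*

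*Proof.* The upper bounds are Proposition 2. For the lower bounds, note that $d(x,x')\ge|x-x'|/2$ on $[-1,1]$.

Let $h=c\min\{1,n^2\eta\}$ with $c$ small, and fix any $\omega\in\Omega$. By Lemma 5(c), the systems $G_{\omega,0}$ and $G_{\omega,\pm h}$ are within $\eta/2$ of one another. Lemma 2 and (a) give $R(\mathcal P)\ge h/112$.

By (a) and (b), for every input $u$ the two gaps $s(G_{\omega,\pm h})+\rho_{G_{\omega,\pm h}}(u)$ sum to at least $h/14-64h^2\ge h/28$. One of them is at least $h/56$. Lemma 2 gives $R_{\rm in}(\mathcal P)\ge h/112$.

Finally, let the inputs be chosen in advance, and take $h=c\min\{1,n^{5/2}\eta\}$. The law of the inputs does not depend on the system. By the averaged bound in (c), some $\omega\in\Omega$ satisfies

$$\sum_k\mathbb E\|(G_{\omega,h}-G_{\omega,0})u_k\|^2\le CNh^2n^{-5}\le\sigma^2/4.$$

Lemma 2 and (a) give $R_{\rm fix}(\mathcal P)\ge h/112$. ∎

A single update of the input thus saves a factor of order $n$ in the number of experiments. Further updates improve the worst-case error by at most a constant factor.

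## IV. Examples

### A. A Difference Filter

Consider $G=I-rS$, that is, $y(t)=u(t)-ru(t-1)$, with $n\ge2$. For $r=1$, the symmetric part of the inverse is $\frac12(I+\mathbf 1\mathbf 1^\top)$, so $s=-\frac12$. The symmetric part of $G$ has smallest eigenvalue $1-r\cos\frac\pi{n+1}$ for $r>0$, so $s=0$ at $r=1/\cos\frac\pi{n+1}$.

Take $n=10^3$, a horizon used in the examples of [1]. The two systems then differ by less than $5\cdot10^{-6}$ in norm. Let the noise have one percent of the input energy, so that $\sigma^2=10^{-5}$. By Lemma 2, no strategy with $10^5$ experiments can decide between $s=-\frac12$ and $s=0$ with probability $3/4$ on both systems.

### B. An All-Pass Filter

Let $g(z)=(\frac12-z)/(1-\frac z2)$, so that $a=\log2$ and $\|F\|=2^n$. On $|z|\le\frac12(1-\frac1n)$ we have $|g|\ge\frac2{5n}$. Suppose that $n^4\eta$ is small and that $\|\delta\|_1\le4n\eta$ in (1), which holds with probability at least $3/4$. Then (4) and (3) give

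$$\|\hat F-F\|\le200n^3\eta\|F\|\le800n^4\eta\,(1+|s|).$$

Hence $N/\sigma^2$ of order $n^8$ suffices for $s(\hat G)$ to reach a fixed relative accuracy.

This is also the system in the proof of Theorem 1. With the same budget, no strategy reliably finds an input that exhibits a shortage above $O(n^4)$ both for this system and for its neighbor in that proof, although both shortages are $2^{n-o(n)}$.

## V. Conclusion

We bounded the cost of inferring the finite-horizon shortage of passivity of a single input single output linear time-invariant system from noisy experiments. With bounded gain and a feedthrough bounded away from zero, the cost of approaching an extremal input is exponential in $n$, while the cost of the value is exponential in $\sqrt n$. With prior bounds on the shortage and the reciprocal feedthrough, the cost is of order $n^4$ for iterative experiments and $n^5$ for inputs fixed in advance. The constant in the exponent of Theorem 2 is located only between $\sqrt2$ and $8$. Its exact value and the extension to several inputs and outputs remain open.
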